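# On the Optimal Approximation Rate of Mixture-of-Experts on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and E (2025) proved that a depth-2 mixture-of-experts (MoE) network, with $E$ experts of width $m\geq\Omega(E^2)$, approximates an $s$-smooth function on a $d$-dimensional manifold with error $\tilde O(m^{-\frac sd\wedge\frac12})$. This bound does not improve with $E$. We determine the best possible bound, allowing the gates a bias. For $d\ge2$ it is
$$(E^2m^2\log m)^{-s/d}+(E^3m^{4d+2}\log m)^{-\frac{2s}{d(s+2)}}+E^{-4/d}m^{-8}.$$
It holds on every compact smooth manifold. The first term is necessary on every such manifold, and all three are necessary if the manifold contains a flat piece. The middle term expresses a trade-off: a gate must divide its experts between addressing stored information and refining the input partition. We extend the result to greater depth, bounded state dimension, and compositionally sparse targets.

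## 1 Introduction

An MoE layer holds many expert networks and lets a gate choose which of them processes each input. Large language models use such layers to add parameters without evaluating all of them. A basic question is how much accuracy the additional experts buy.

Wang and E (2025, Theorem 4.8) studied this architecture for functions on a low-dimensional manifold. They assign one expert to each chart and obtain an exponent independent of the ambient dimension. Their exponent never exceeds $1/2$, their bound gains nothing from $E$, and they give no lower bound.

In this work, we find the dependence of the error on experts, width and depth jointly. **Our contributions** are the following.

- **Shallow MoE networks.** At the same depth and expert size, we prove a three-term bound that is optimal up to constants (Theorem 4.1). For $m\ge E^2$ and $s\le 8d/3$, the error has exact order $(E^2m^2\log m)^{-s/d}$ on every manifold. Capacity is therefore quadratic in the number of experts.
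- **Deep MoE networks.** We extend the bound to every depth $L\ge2$ that is polynomial in the width (Theorem 5.1). At fixed width and depth, the optimal exponent in $E$ is $2(s\wedge L)/d$ (Theorem 5.2).
- **A storage–resolution trade-off.** Counting parameters and counting linear regions give two lower bounds. We prove a third, which can be polynomially larger than both, and we match it by a construction.

## 2 Related Works

**Approximation by MoEs.** Zeevi et al. (1998) obtained the rate $E^{-s/d}$ for softmax mixtures. Kratsios et al. (2025) approximated Lipschitz functions by routing inputs to local ReLU experts. For MoE Transformers on manifolds, Mayaki (2026) gave the bound $O(N_{\rm act}^{-s/d}\wedge E^{-s/d})$, where $N_{\rm act}$ counts active parameters and the router is assumed to realize a partition of unity. Jelassi et al. (2024) studied memorization, and Su et al. (2026) counted the linear regions of MoE layers. In our bounds, the gains from experts and width multiply.

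**Approximation by dense networks.** Following Lu et al. (2021), Shen et al. (2022) and Yang (2025), Nagler (2026) attained $(m^2L^2\log m)^{-s/d}$ on the cube for all $s>0$, with bounded weights. His networks have width $O(m)$ and depth $O(L)$, with factors depending on $s$ and $d$. Chen et al. (2019) treated manifolds using linear charts. Our concern is what routing adds to these rates at a prescribed depth.

**Borrowed techniques.** We use sawtooth folding (Telgarsky, 2016), bit extraction and layerwise sign counting (Bartlett et al., 2019), and two-layer lookup tables (Shen et al., 2022). The sawtooth series for a parabola, the reuse of a dictionary of local shapes, and curvature lower bounds appear in Yarotsky (2017). Our trade-off bound adapts the cell-sampling idea from data-structure lower bounds (Panigrahy et al., 2010; Larsen, 2012).

## 3 Preliminaries

**Basic notations.** Write $\sigma(t)=\max\{t,0\}$, $\tau(t)=\operatorname{dist}(t,\mathbb Z)$, $\{t\}=t-\lfloor t\rfloor$, $a\wedge b=\min\{a,b\}$ and $\Delta_\lambda F(t)=F(t+\lambda)-F(t)$. For integer $j$, we have $\tau(j\tau(t))=\tau(jt)$. Unless stated otherwise, constants, including the width threshold $m_0$, depend only on the manifold, on $s$, and on the exponent $A$ in Theorem 5.1.

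### 3.1 MoE networks

An MoE layer maps $z$ to $f^{(e)}(z)$, where $e$ is the smallest index maximizing $E$ affine scores of $z$. Each expert $f^{(e)}$ is a three-layer ReLU network whose two hidden layers have at most $m$ neurons. Weights are arbitrary reals.

**Hypothesis class.** Let $\mathcal H^{L,E}_{3,m}(n)$ consist of compositions of $L$ such layers in which the *state*, the vector passed between layers, has dimension at most $n$. We assume $m\le n\le\infty$. The definition of Wang and E does not restrict the state, so it corresponds to $n=\infty$.

**Gate biases.** Wang and E write gates without a bias. A constant state coordinate supplies one after the first layer, and a constant input coordinate supplies one in the first layer. Our gains in $E$ use that first bias. Without it, our lower bounds still hold, and so do our upper bounds with $E$ replaced by $1$.

### 3.2 Classical approximation results

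Let $s>0$ and $r=\lceil s\rceil-1$. The $\mathcal C^s$ norm is the maximum of the sup norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder seminorms of those of order $r$. We use three standard facts.

- **(F1)** The unit ball of $\mathcal C^s([0,1]^d)$ has a uniform $\varepsilon$-net of size at most $\exp(C\varepsilon^{-d/s})$ (Kolmogorov and Tikhomirov, 1959).
- **(F2)** If $P\ge W$, then $P$ polynomials of degree at most $t$ in $W$ real variables have at most $(8\mathrm etP/W)^W$ sign patterns in $\{-,0,+\}^P$ (Goldberg and Jerrum, 1995, after Warren).
- **(F3)** Any $m$ half-spaces in $\mathbb R^j$ have at most $\sum_{i\le j}\binom mi\le(m+1)^j$ membership patterns.

## 4 Theory for Shallow MoE Networks

### 4.1 Functions on a manifold

Let $\mathcal M\subset\mathbb R^D$ be a compact smooth $d$-dimensional submanifold without boundary. Let $\mathcal B^s(\mathcal M)$ consist of the restrictions to $\mathcal M$ of the unit ball of $\mathcal C^s(\mathbb R^D)$. Every function that is $\mathcal C^s$ in charts is a multiple of such a restriction, by extension along a tubular neighborhood. Define
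$$\mathcal E_L=\sup_{f\in\mathcal B^s(\mathcal M)}\ \inf_{\Psi\in\mathcal H^{L,E}_{3,m}(n)}\ \sup_{x\in\mathcal M}|f(x)-\Psi(x)|.$$
We say that $\mathcal M$ has a *flat piece* if it contains a $d$-dimensional cube. A sphere flattened near a pole is an example.

### 4.2 Theoretical results and insights

**Theorem 4.1 (Main result).** *Let $s>0$, $n=\infty$, $m\ge m_0$ and $1\le E\le m/\log m$. Then*
$$\mathcal E_2\lesssim\underbrace{(E^2m^2\log m)^{-s/d}}_{\text{storage}}+\mathbf 1_{d\ge2}\underbrace{(E^3m^{4d+2}\log m)^{-\frac{2s}{d(s+2)}}}_{\text{trade-off}}+\underbrace{E^{-4/d}m^{-8}}_{\text{resolution}}.$$
*Up to a constant, the first term is a lower bound for every $\mathcal M$. If $\mathcal M$ has a flat piece, so is the whole sum.*

The range of $E$ contains the regime $m\ge E^2$. Each term dominates somewhere. For $d=2$ and $E\asymp\sqrt m$, storage dominates when $s<17/3$, the trade-off when $17/3<s<36/5$, and resolution when $s>36/5$.

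**Corollary 4.2 (Exact order on every manifold).** *If moreover $m\ge E^2$ and $s\le8d/3$, then $\mathcal E_2\asymp(E^2m^2\log m)^{-s/d}$.*

| Result | Architecture | Error |
|---|---|---|
| Wang and E (2025) | two MoE layers | $\tilde O(m^{-\frac sd\wedge\frac12})$ |
| Mayaki (2026) | MoE Transformer | $O(N_{\rm act}^{-s/d}\wedge E^{-s/d})$ |
| Nagler (2026), on the cube | dense, depth depending on $s,d$ | $\Theta((m^2\log m)^{-s/d})$ |
| Corollary 4.2 | two MoE layers | $\Theta((E^2m^2\log m)^{-s/d})$ |

At fixed $E$, where no gate bias is needed, the width exponent rises from $\frac sd\wedge\frac12$ to $\frac{2s}d\wedge8$.

**Key insight.** The proof (Appendix A) gives the two gates different roles.

- **The first gate localizes.** It selects one of $E$ patches of the manifold.
- **The second gate can address memory.** A first-layer expert writes $T$ pages of data into the state, and the second expert reads one page. With $T=E$, each *pair* of experts has its own table of order $m^2$ entries.
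- **The second gate can also refine.** It can split each linear region into $E$ parts, which helps to fit curvature. For $d\ge2$, addressing $T$ pages leaves only $E/T$ parts.

### 4.3 Practical suggestions

These suggestions concern expressivity only.

**Affine gates suffice for localization.** Nearest-center routing is affine, so no layer has to be spent on a partition of unity.

**The state dimension matters.** Using $T$ pages takes a state of dimension $O(Tm)$, and hence $O(Tm^2)$ weights per expert, but no additional neurons. Storage grows linearly with $n$ until $n\asymp Em$, and then stops growing.

## 5 Theory for Multi-layer MoE Networks

### 5.1 Theoretical results and insights

Put $S=Em^2L^2\log m$, $R=(Em^{2d})^L$ and $\bar T=E\wedge(n/m)$, and define
$$\mathcal R_L=\min_{1\le T\le\bar T}\left\{(TS)^{-s/d}+\Big(\frac{R}{T\wedge m^{2d-2}}\Big)^{-2/d}\right\}.\tag{1}$$

**Theorem 5.1 (Main result).** *Fix $s>0$ and $A\ge1$. Let $m\ge m_0$, $1\le E\le m^A$, $2\le L\le m^A$ and $m\le n\le\infty$.*

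1. *For every $\mathcal M$, we have $(\bar TS)^{-s/d}\lesssim\mathcal E_L\lesssim\mathcal R_L$.*
2. *There is a constant $L_1$ such that, for $L>L_1$, we have $\mathcal E_L\asymp\big(Em(n\wedge Em)L^2\log m\big)^{-s/d}$.*
3. *Suppose that $\mathcal M$ has a flat piece. If $E\le m/\log m$, or $n=m$, or $d=1$, then $\mathcal E_L\asymp\mathcal R_L$.*

The quadratic gain in $E$ persists when the experts do not grow at all.

**Theorem 5.2 (Fixed width).** *Fix $L\ge2$ and $m\ge m_0$, and let $n=\infty$. For all $E\ge2$, with constants also depending on $L$ and $m$,*
$$(E^2\log E)^{-s/d}\lesssim\mathcal E_L\lesssim E^{-2(s\wedge L)/d}.$$
*If $\mathcal M$ has a flat piece, then also $\mathcal E_L\gtrsim E^{-2L/d}$.*

### 5.2 Compositional sparsity

Wang and E (2025, Theorem 5.2) treat piecewise targets on $\mathcal M_1\times\dots\times\mathcal M_p$. Their subfunctions agree on overlapping charts, so the target has the form $f(x)=(f_1(x_1),\dots,f_p(x_p))$. At depth $2p$ they obtain $\max_l\tilde O(m^{-\frac{s_l}{d_l}\wedge\frac12})$, where $d_l=\dim\mathcal M_l$.

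**Corollary 5.3.** *Let $f_l\in\mathcal B^{s_l}(\mathcal M_l)$, $n=\infty$ and $m\ge m_0$. Constants may depend on all the factors.*

1. *For $E\le m^A$, depth $2p$ attains uniform error $O(\max_l\mathcal R_2^{(l)})$, where $\mathcal R_2^{(l)}$ is (1) with $L=2$ and $(s,d)=(s_l,d_l)$.*
2. *Fix $m$, and let all $d_l=d$ and $s_l\ge2$. Depth $2p$ attains error $O(E^{-4/d})$ as $E\to\infty$. If every factor has a flat piece, no smaller depth attains this rate for all such targets.*

## 6 Conclusion and Future Work

We have found the optimal form of the manifold approximation theorem for top-1 MoE networks. It is governed by storage, resolution, and their competition for the gates.

**Remaining regimes.** The resolution and trade-off lower bounds use a flat piece, and particular curved manifolds may permit better rates. We have not proved that (1) is always sharp when $d\ge2$, $n>m$ and $E>m/\log m$. Depth one is not covered.

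**Training.** Our networks use large weights and exact arithmetic. We make no claim that gradient methods find them.

# Appendix

## A Proofs in Section 4

Put $L_0=\lceil(4A+3)(1+s/d)\rceil$ and $L_1=4L_0+4$. Sections A.1–A.4 prove $\mathcal E_L\lesssim\mathcal R_L$ for $2\le L\le L_1$, $E\le m^A$ and large $m$. Fix $T\in[1,\bar T]$.

**Conventions.** We describe each hidden layer as a one-hidden-layer network that updates a list of real *registers*. Two consecutive updates form an expert. Affine operations are free, and carrying a register costs two neurons. A family of continuous piecewise linear functions of one register, with $t$ breakpoints in total, costs $t+2$ neurons.

A gate can select the nearest of given centers $c$, using the scores $2c\cdot z-\|c\|^2$. In particular, from a grid of congruent closed boxes it can select one containing a given vector of registers. Only boxes that meet the range of this vector need an expert.

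### A.1 Reduction to a cube

For $0<h\le1$, let $\mathcal G_h$ consist of the functions $g$ on $\mathbb R^d$ with $|\partial^\gamma g|\le h^{|\gamma|}$ for $|\gamma|\le r$, whose derivatives of order $r$ have $(s-r)$-Hölder seminorm at most $h^s$.

**Parameters.** Let $E_0\ge4^d$ be a large constant and $c_0>0$ a small one. For $E\ge E_0$, let $q,K_0,Q,T_0$ be the largest powers of two with
$$q\le c_0m,\qquad K_0^d\le q^2,\qquad Q^d\le E,\qquad T_0\le T^{1/d}\wedge(Q/4).$$
Set $T_1=T_0\wedge(q^2/K_0)$ and $Q'=Q/(4T_1)\ge1$. For $E<E_0$, keep $q$ and $K_0$, and set $Q=Q'=T_0=1$.

Let $k=2L-1$. For $j\le k$, set $q_3=Q'q$, set $q_j=Qq$ for odd $j\ge5$, and set $q_j=q$ otherwise. Put
$$N_j=q_1\cdots q_j,\qquad N=N_k,\qquad K=K_0T_0,\qquad \eta=h^s(K^d\log m)^{-s/d}.$$
Since $Q'\ge T_0K_0/q^2$,
$$N\ge q^3,\qquad N\ge qK.\tag{2}$$
We take $m$ so large that $q\ge\sqrt m$. Every layer below has $O(q)$ neurons and every state has dimension $O(Tq)$, with constants independent of $c_0$. A small $c_0$ therefore meets the budgets $m$ and $n$.

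**Proposition A.1.** *Let $h\asymp E^{-1/d}$ and $g\in\mathcal G_h$. Suppose that $u\in[\frac14,\frac34]^d$ is given as input, and that a register $\chi\in[0,1]$ is given after hidden layer 2. There is a depth-$L$ network with a single first-layer expert, which is its only part depending on $g$, whose output $\Psi$ satisfies:*

1. *If $\chi=1$, then $|\Psi-g(u)|\lesssim\eta+h^2(Nq)^{-2}$.*
2. *If $\chi=0$, or if $g$ vanishes within distance $Cq^{-1/d}$ of $u$, then $\Psi=0$.*

*For $E<E_0$, every layer has a single expert.*

We have $\eta\asymp(TS)^{-s/d}$ and $(Nq/h)^d\asymp R/(T\wedge m^{2d-2})$, so this is the error in (1). We first transfer it to $\mathcal M$.

Cover $\mathcal M$ by finitely many charts $(U,\phi)$, where $\phi$ is an orthogonal projection onto a tangent space. For fixed $\zeta\in C_c^\infty(U)$, the function $(\zeta f)\circ\phi^{-1}$, extended by zero, has $\mathcal C^s$ norm $O(1)$.

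**Case $E\ge E_0$.** Choose cutoffs $\zeta$ such that the interiors of the sets $\{\zeta=1\}$ cover $\mathcal M$. Choose at most $E$ centers $c_e\in\mathcal M$ with covering radius at most $h/4$, where $h=CE^{-1/d}$. The first gate selects the nearest center.

For large $E_0$ we have $h\le1$, and by the Lebesgue number lemma the points sent to expert $e$ lie in one set $\{\zeta=1\}$. In that chart put $u=\frac12\mathbf 1+(\phi(x)-\phi(c_e))/h$. Then $f(x)=Cg_e(u)$ with $g_e\in\mathcal G_h$ and a common constant $C$. Apply the proposition to each $g_e$ with $\chi=1$. All later layers are shared.

**Case $E<E_0$.** Take $h=1$ and let the $\zeta$ form a partition of unity. Rescale each $\phi$ to an affine map $u$ sending all of $\mathcal M$ into $[\frac14,\frac34]^d$. On $U$ we have $\zeta f=Cg(u)$, with $g\in\mathcal G_1$ supported in $u(\operatorname{supp}\zeta)$.

Universal approximation followed by clipping gives a fixed two-hidden-layer network $\chi$ with values in $[0,1]$, equal to $1$ on a neighborhood of $\operatorname{supp}\zeta$ and to $0$ on $\mathcal M\setminus U$. Where $0<\chi<1$, the point $u$ is at least a fixed positive distance from $\operatorname{supp}g$. The proposition thus approximates $\zeta f$ on all of $\mathcal M$. Run these $O(1)$ networks in parallel and add their outputs.

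### A.2 Routing mechanism

Put $y=4Nu$ and $\lambda_{i,a}=\sigma(1-\operatorname{dist}(y_i,a+4\mathbb Z))$. A *class* is a vector $\mathbf a\in\{0,1,2,3\}^d$. It is *active* if $\lambda_{i,a_i}>0$ for all $i$.

For an active class there is a unique integer vector $\nu_{\mathbf a}\equiv\mathbf a\pmod4$ with $z_{\mathbf a}:=y-\nu_{\mathbf a}\in(-1,1)^d$. Its *node* is $\xi_{\mathbf a}=\nu_{\mathbf a}/(4N)$. All classes are processed in parallel. Registers of inactive classes may hold wrong values, which the last layer cancels exactly.

**Lemma A.2.** *Hidden layers $1,\dots,k$ and their gates can be chosen so that:*

1. *After layer $j$, the first $\log_2N_j$ bits of each coordinate of each active node are available.*
2. *After layer $k$, all $\lambda_{i,a}$ are available, as are $z_{\mathbf a}$ and all bits of $\xi_{\mathbf a}$ for active $\mathbf a$.*
3. *The second gate determines a* page: *one of the $T_0^d$ closed grid cubes of $[0,\frac12]^d$, containing $(\tau(K_0u_i/2))_{i\le d}$.*

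*Proof.* Fix $i$ and $a$, and put $\tilde u=u_i+(2-a)/(4N)\in(0,1)$. Then $\lambda_{i,a}=\sigma(4\tau(N\tilde u)-1)$. If $\lambda_{i,a}>0$, the corresponding coordinates of $\nu$ and $z$ are $4\lfloor N\tilde u\rfloor+a$ and $4\{N\tilde u\}-2$.

Start from $t_0=\rho_0=\tilde u$. Layer $j$ computes
$$t_j=\tau(q_jt_{j-1}),\qquad \rho_j=\{q_j\rho_{j-1}\},\qquad\text{the bits of }\lfloor q_j\rho_{j-1}\rfloor,$$
with the jumps at integers replaced by linear ramps of half-width $1/(4N)$. Layer $k$ also computes $\lambda_{i,a}$, a piecewise linear function of $t_{k-1}$.

We always have $t_j=\tau(N_j\tilde u)$. If $\lambda_{i,a}>0$, then $\tau(N_j\tilde u)\ge\tau(N\tilde u)/N>1/(4N)$. No ramp is then met, and all values are correct.

These functions have $O(1)$ breakpoints in total on each interval of length $1/q_j$. They cost $O(q)$ neurons when $q_j=q$.

For odd $j\ge3$, a gate precedes layer $j$. Write $q_j=Q_jq$. For each $i$, the gate selects one of $Q_j$ equal subintervals of $[0,\frac12]$ containing $\tau(N_{j-1}u_i)$, which is the register $t_{j-1}$ for $a=2$. The registers $t_{j-1}$ for the other $a$ differ from it by at most $1/(2q_j)$. They therefore lie in an interval $I$ of length $2/Q_j$ known to the expert, and a correct $\rho_{j-1}$ lies in $I\cup(1-I)$. The expert only needs to be correct on these sets, which costs $O(q)$ neurons. For $j\ge5$ this uses $Q^d\le E$ experts.

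The second gate must also select the page. The signal $\tau(K_0u_i/2)$ is computed from $t_{j-1}$ in the layer $j\le2$ with $N_{j-1}\le K_0/2<N_j$. Moreover,
$$\tau(N_2u_i)=\tau\big((2q^2/K_0)\,\tau(K_0u_i/2)\big).$$
So in each coordinate, the number of pairs (page interval, refining interval) that can occur is at most
$$\min\{T_0Q',\ 2Q'q^2/K_0+2T_0\}\le Q.$$
Again $Q^d\le E$ experts suffice. ∎

### A.3 Expert networks as tables

Let $\mathcal V$ consist of the unit vectors $\mathbf e_i$ and the sums $\mathbf e_i+\mathbf e_{i'}$ with $i<i'$. Define
$$\mathcal L_{\mathbf e_i+\mathbf e_{i'}}=\partial_i\partial_{i'},\qquad\mathcal L_{\mathbf e_i}=\partial_i^2-\sum_{i'\ne i}\partial_i\partial_{i'}.$$
A *term of size $M$* is an expression $\psi(w)$, where $w$ is a register with values in $\{0,\dots,M-1\}$ and the function $\psi$ does not depend on $g$.

**Lemma A.3.** *Registers can be provided before the last hidden layer such that, for every active node $\xi$ and $\chi=1$:*

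1. *A sum of terms of total size $O(q)$ equals $g(\xi)+O(\eta)$.*
2. *If $s>2$ and $v\in\mathcal V$, a sum $\sum_\iota\psi_\iota(w_\iota)$ equals $\mathcal L_vg(\xi)+O(h^sK^{2-s})$. Here $|\psi_\iota|\lesssim h^2\delta_\iota$ for some $\delta_\iota\in(0,1]$, and the sizes satisfy $\sum_\iota M_\iota\delta_\iota^{1/4}=O(1)$.*

*In the situation of Proposition A.1(2), all these terms vanish.*

*Proof.* Call the half-open dyadic cubes of side $1/K_0$ *cells*, and those of side $1/K$ *blocks*. List the bits identifying a cell by significance, interleaving the coordinates. The first $\log_2q$ bits form its *row*. The remaining bits, at most $\log_2q$, form its *column*. A row describes a box of diameter $O(q^{-1/d})$. The row of $\xi$ is available after layer 1, and its column after layer 2.

Put $\beta=(s-2)\wedge1$ if $s>2$, and $\beta=1$ otherwise. Let $C_*=4^d+r+d+1$, and let $b$ be the largest power of two with $b^{C_*}\le q^{\beta/(4d)}$. Then $\log b\asymp\log m$.

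**The record of a block.** On a block $B$ with lower corner $c$, write
$$g(c+\theta/K)=P_B(\theta)+(h/K)^s\varphi_B(\theta),\qquad\theta\in[0,1]^d,$$
where $P_B$ is the Taylor polynomial of degree $r$. Its coefficients and $\|\varphi_B\|_{\mathcal C^s}$ are $O(1)$. By (F1), a fixed dictionary of at most $b$ functions approximates every possible $\varphi_B$ within $O((\log m)^{-s/d})$. Entry $0$ of the dictionary is the zero function, and is used when $\varphi_B=0$.

If $s>2$, let $H_v$ be the value of $\mathcal L_vg$ at the corner of the row box, rounded toward zero to a multiple of $dh^2/q$. Put $P_{B,v}=K^2\mathcal L_vP_B-H_v$. Its coefficients are $O(h^2q^{-\beta/d})$. Indeed, the constant coefficient is controlled by the Hölder continuity of the Hessian, and the others are $O(h^3/K)$. By Taylor's theorem,
$$H_v+P_{B,v}(\theta)=(\mathcal L_vg)(c+\theta/K)+O(h^sK^{2-s}).$$

Normalize the coefficients of $P_B$ and $P_{B,v}$ by these bounds, and expand their positive and negative parts in base $b$. Since $\eta\ge m^{-O(1)}$, keeping $O(1)$ digits gives accuracy $\eta$. These digits and the dictionary index form the *record* of $B$.

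**The terms.** For the block containing $\xi$, the local position $\theta=\{K\xi\}$ has $O(1)$ base-$b$ digits, all available by Lemma A.2. Expanding the rounded polynomials gives $O(1)$ products, each involving one record digit and at most $r$ digits of $\theta$. We evaluate the dictionary function at the leading digits of the $d$ coordinates of $\theta$. This adds an error $O((h/K)^sb^{-(s\wedge1)})=O(\eta)$.

**Retrieval.** On a closed cell, the map $u\mapsto(\tau(K_0u_i/2))_i$ is an affine bijection onto $[0,\frac12]^d$ that takes blocks to pages. Also $\|\xi-u\|_\infty<1/K$. Hence, given the page $\pi$ of $u$ and the cell of $\xi$, the block of $\xi$ has at most three possible indices in each coordinate, and they are consecutive. These candidate blocks have distinct index vectors modulo $4$.

For each position in the record, pack the digits of the candidates, placed according to this residue, into an integer
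$$V(\pi,\mathrm{row},\mathrm{col})<M:=b^{4^d}.$$
Unused places hold zeros. This defines $O(1)$ tables.

In layer 2, the constants and the neurons $\sigma(\mathrm{row}-i)$, $0\le i<q$, span all functions of the row. The first expert can therefore write $V(\pi,\mathrm{row},\mathrm{col}')$ into the state for every page $\pi$ and column $\mathrm{col}'$. This takes $O(Tq)$ coordinates. In layer 3, an expert with page $\pi$ computes
$$\sum_{\mathrm{col}'}\sigma\Big(V(\pi,\mathrm{row},\mathrm{col}')-M\operatorname{Ham}(\mathrm{col},\mathrm{col}')-M(1-\chi)\Big).\tag{3}$$
The Hamming distance to a fixed string is affine in the bits, so (3) costs at most $q$ neurons. It returns the required entry if $\chi=1$. It returns $0$ if $\chi=0$ or if that entry is $0$.

Each product above, and the dictionary value, is a function of one table entry, the block index modulo $4$, and at most $r+d$ digits of $\theta$. An affine map packs these into one integer below $b^{C_*}$. This proves part 1. It also represents $P_{B,v}$ by $O(1)$ terms with $\delta_\iota=q^{-\beta/d}$ and $M_\iota\delta_\iota^{1/4}\le1$.

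Finally, the bits of the positive and negative parts of $H_v/(dh^2)$ are functions of the row. Layer 2 computes them, and layer 3 replaces each bit $w$ by $\sigma(w-1+\chi)$. The bit of weight $2^{-j}$ gives a term of size $2$ with $\delta_\iota=2^{-j}$. This proves part 2.

Every term vanishes when its retrieved entry or bit is zero. If $g$ vanishes near the row box of $\xi$, all of these are zero. This proves the last claim. ∎

### A.4 The final estimate

For $F:\mathbb R\to\mathbb R$ define
$$\mathcal D_{\mathbf a}F(t)=\Delta_{\lambda_{1,a_1}}\cdots\Delta_{\lambda_{d,a_d}}F\Big(t+\sum_i\lambda_{i,a_i+1}\Big).$$
For inactive $\mathbf a$ this is zero, whatever $t$ is. Put $\vartheta_i=\{y_i\}$. For active $\mathbf a$, the $i$-th difference is taken over $[\vartheta_i,1]$ if $\nu_i=\lfloor y_i\rfloor$, and over $[0,\vartheta_i]$ if $\nu_i=\lfloor y_i\rfloor+1$. With $\epsilon_{\mathbf a}=\nu_{\mathbf a}-\lfloor y\rfloor\in\{0,1\}^d$, telescoping gives, for $I\subset\{1,\dots,d\}$,
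$$\sum_{\mathbf a}\mathcal D_{\mathbf a}F(t)\prod_{i\in I}\epsilon_{\mathbf a,i}=\Big(\prod_{i\in I}\Delta_{\vartheta_i}\Big)\Delta_1^{d-|I|}F(t).\tag{4}$$

**Interpolation.** Let $\Phi$ be the piecewise linear interpolant of $t^d/d!$ at the integers. Put $\mu_{\mathbf a}=\mathcal D_{\mathbf a}\Phi(0)=O(1)$ and $\omega(t)=\{t\}(1-\{t\})/2$. Since $\Delta_1$ commutes with interpolation,
$$\Delta_1^d\Phi=1,\qquad\Delta_1^{d-1}\Phi=t+\text{const},\qquad\Delta_1^{d-2}\Phi=\tfrac12t^2+\omega(t)+\text{affine},$$
the last for $d\ge2$. Substitute $z_{\mathbf a}=\vartheta-\epsilon_{\mathbf a}$ and use (4):
$$\sum_{\mathbf a}\mu_{\mathbf a}=1,\qquad\sum_{\mathbf a}\mu_{\mathbf a}z_{\mathbf a}=0,\qquad\sum_{\mathbf a}\mu_{\mathbf a}z_{\mathbf a,i}^2=2\omega(y_i),$$
$$\sum_{\mathbf a}\mu_{\mathbf a}z_{\mathbf a,i}z_{\mathbf a,i'}=\omega(y_i+y_{i'})-\omega(y_i)-\omega(y_{i'})\qquad(i\ne i').$$
Since $\xi_{\mathbf a}=u-z_{\mathbf a}/(4N)$, Taylor expansion at $u$ yields
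$$\sum_{\mathbf a}\mu_{\mathbf a}g(\xi_{\mathbf a})=g(u)+\frac1{16N^2}\sum_{v\in\mathcal V}\mathcal L_vg(u)\,\omega(v\cdot y)+O\big((h/N)^{s\wedge3}\big).\tag{5}$$
For $s\le2$, the sum over $v$ is omitted here and below.

**Cancelling the second-order error.** The identity $\omega(t)-\omega(2t)/4=\tau(t)/4$ gives $\omega(t)=\frac14\sum_{j\ge0}4^{-j}\tau(2^jt)$. Let $\Lambda(t)=\tau(t/2)-\frac14$, so that $\Lambda(t+1)=-\Lambda(t)$. Define the uniformly bounded quantities
$$\mu_{\mathbf a,v,j}=\tfrac14\mu_{\mathbf a}+(-2)^{-d}\,\mathcal D_{\mathbf a}\Lambda(2^{j+1}v\cdot z_{\mathbf a}).$$
Since $\Lambda$ has period $2$, we may replace $z_{\mathbf a}$ by $y$ for active classes. Then (4) and $\Delta_1\Lambda=-2\Lambda$ give
$$\sum_{\mathbf a}\mu_{\mathbf a,v,j}=\tau(2^jv\cdot y).\tag{6}$$
Let $G_{\mathbf a}$ be the sum in Lemma A.3(1), and let $G_{\mathbf a,v,\iota}$ be the terms in Lemma A.3(2). The network outputs
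$$\Psi=\sum_{\mathbf a}\mu_{\mathbf a}G_{\mathbf a}-\frac1{64N^2}\sum_{\mathbf a,v,\iota}G_{\mathbf a,v,\iota}\sum_{j\ge0:\ 2^j\le q\delta_\iota^{1/4}}4^{-j}\mu_{\mathbf a,v,j}.\tag{7}$$

**One hidden layer computes (7).** Each summand is a combination of products $\psi(w)\mathcal D_{\mathbf a}F(t)$, where $F\in\{\Phi,\Lambda\}$ has integer breakpoints. For active classes, $|t|\le2^{j+2}$, with $j=0$ in the first sum. Put $Z=3(2^{j+2}+2d)$. For a term of size $M$, choose a continuous piecewise linear $F^*$ with $O(MZ)$ breakpoints such that
$$F^*(Zw+t')=\psi(w)F(t')\qquad\text{for }w\in\{0,\dots,M-1\},\ |t'|\le Z/3.$$
Then $\mathcal D_{\mathbf a}F^*(Zw+t)$ equals the product for active classes and is zero otherwise. It consists of $2^d$ evaluations of $F^*$ at affine functions of registers. The total width is $O(q)+O(q\sum_\iota M_\iota\delta_\iota^{1/4})=O(q)$.

**Error.** Let $\chi=1$. We make three replacements in (7).

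- Replacing $G_{\mathbf a}$ by $g(\xi_{\mathbf a})$ costs $O(\eta)$.
- Extending the inner sum to all $j\ge0$ costs $O(N^{-2}h^2q^{-2}\sum_\iota\delta_\iota^{1/2})=O(h^2(Nq)^{-2})$.
- Replacing $\sum_\iota G_{\mathbf a,v,\iota}$ by $\mathcal L_vg(u)$ then costs $O(N^{-2}h^sK^{2-s}+(h/N)^{s\wedge3})$.

By (6), the correction now cancels the sum over $v$ in (5). By (2), both $N^{-2}h^sK^{2-s}$ and $(h/N)^s$ are $O(\eta)$, and $(h/N)^3\le h^2(Nq)^{-2}$. This proves part 1 of Proposition A.1. Part 2 follows from the last claim of Lemma A.3. ∎

### A.5 Lower bounds

**Counting.** Consider a network with $W$ parameters, evaluated on $P\ge W$ inputs. The computation has $t=3L+1$ rounds: the gates, the hidden layers, and a comparison of the output with a prescribed value. Given the earlier outcomes, each round tests at most $P(E^2+m)$ polynomials of degree at most $t$ in the parameters. By (F2), the number of joint outcomes is at most
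$$\big(8\mathrm etP(E^2+m)/W\big)^{Wt}.\tag{8}$$

**Lemma A.4 (Storage).** *For all $E,L\ge1$ and $m\ge2$, we have $\mathcal E_L\gtrsim(\bar TEm^2L^2\log(EmL))^{-s/d}$.*

*Proof.* The outputs of a layer span a space of dimension at most $E(m+1)$, so we may assume $n\le E(m+1)$. After padding with zeros, the class has $W=O(L\bar TEm^2)$ parameters. For $P=\lceil C_1WL\log(EmL)\rceil$ with $C_1$ large, (8) is less than $2^P$.

Choose $P$ points of $\mathcal M$ that are $cP^{-1/d}$-separated. Center disjoint smooth bumps of height $c'P^{-s/d}$ at them. For small $c'$, every signed sum of the bumps lies in $\mathcal B^s(\mathcal M)$. Some sign pattern is realized by no network, so $\mathcal E_L\ge c'P^{-s/d}$. ∎

For the next two lemmas, parametrize a flat piece affinely by $u\in[0,1]^d$. Every function of $u\in\mathbb R^d$ with small $\mathcal C^s$ norm defines an element of $\mathcal B^s(\mathcal M)$ by affine projection. Let $f_0$ be such a function, equal to $c_1\|u\|^2$ on the cube, with $c_1>0$ small.

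The *path* of an input is its sequence of experts. A *region* consists of all points of the cube with a given path and given ReLU activation patterns. By induction over the layers, regions are convex and the network is affine on each. Suppose that a region contains a segment of length $\ell$ on which the network is within $\varepsilon$ of $f_0+\text{const}$. Comparing the midpoint with the endpoints gives
$$c_1\ell^2\le8\varepsilon.\tag{9}$$

**Lemma A.5 (Resolution).** *If $\mathcal M$ has a flat piece, every network has error $\gtrsim(E(m+1)^{2d})^{-2L/d}$ on $f_0$.*

*Proof.* By (F3) there are at most $(E(m+1)^{2d})^L$ regions. Comparing volumes, one has diameter $\gtrsim(E(m+1)^{2d})^{-L/d}$. Apply (9). ∎

**Lemma A.6 (Trade-off).** *If $\mathcal M$ has a flat piece, $d\ge2$, $L\le L_1$ and $E\le m/\log m$, then $\mathcal E_L\gtrsim(SR)^{-\frac{2s}{d(s+2)}}$.*

*Proof.* Let $\varepsilon=2\mathcal E_L$ and, in this proof, $K=\lfloor(c_1/(2\varepsilon))^{1/s}\rfloor$. If $K=0$ the claim is immediate, so assume $K\asymp\varepsilon^{-1/s}$. Lemma A.4 gives $\varepsilon\ge m^{-O(1)}$ and $K^d\lesssim E^2m^2\log m\le m^4$. Since $d\ge2$, we have $K\lesssim m^2$.

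Partition the unit cube into $K^d$ grid cubes $B$. The *core* of $B$ is the concentric cube of half its side. Place a grid of spacing $3\sqrt{\varepsilon/c_1}$ in each core, and let $X$ be the union of these grids. Each core contains $\gtrsim(K\sqrt\varepsilon)^{-d}$ points of $X$, and $|X|\le m^{O(1)}$.

**Step 1: for some target, every path visits few cores.** The *trace* of a path in a network $\Psi$ is the partial function $x\mapsto\operatorname{sign}(\Psi(x)-f_0(x))$, defined at the points of $X$ that follow this path.

Fix the path, and merge each expert's output map with the next expert's input map and with the next gate. The state disappears, leaving $O(m(m+E))=O(m^2)$ parameters. They determine both the domain and the values of the trace. Apply (8), repeating inputs if necessary, and sum over the $E^L$ paths. All networks together have at most $2^Y$ traces, for an integer $Y=O(m^2\log m)$.

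Give the cubes independent uniform signs $\varsigma_B$. A trace whose domain meets more than $Y$ cores agrees with these signs with probability at most $2^{-Y-1}$. We can therefore fix signs that agree with no such trace.

Add to $f_0$, in each $B$, a smooth bump equal to $\varsigma_Bc_1K^{-s}$ on the core. For small $c_1$, the resulting function lies in $\mathcal B^s(\mathcal M)$. Let $\Psi$ approximate it within $\varepsilon$. Since $c_1K^{-s}\ge2\varepsilon$, every trace of $\Psi$ agrees with the signs, and so meets at most $Y$ cores. If $\Pi_B$ counts the paths followed by points of $X\cap B$, then
$$\sum_B\Pi_B\le E^LY.\tag{10}$$

**Step 2: the first layer cannot refine every cube much.** Let $\Gamma_B$ count the regions of the first MoE layer alone that meet $B$.

A convex set meets at most as many grid cubes as it meets *grid flats*, meaning intersections of grid hyperplanes, including the whole space. To see this, add the hyperplanes one at a time. A convex part is split by a new hyperplane only if it meets it. The number of parts thus grows by at most the number of parts of the set's section by that hyperplane, and induction applies to both.

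There are at most $\binom djK^{d-j}$ grid flats of dimension $j$. By (F3), each meets at most $E(m+1)^{2j}$ first-layer regions. Hence
$$\sum_B\Gamma_B\le E\big(K+(m+1)^2\big)^d\lesssim Em^{2d}.\tag{11}$$

**Step 3: count regions in a typical cube.** By Markov's inequality, some $B$ has both $\Pi_B$ and $\Gamma_B$ at most three times their averages. A given path and first-layer region give rise to at most $(m+1)^{2d(L-1)}$ regions of $\Psi$. By (9), each region contains at most one point of $X\cap B$. So (10) and (11) give
$$(K\sqrt\varepsilon)^{-d}\lesssim\frac{E^LY}{K^d}\cdot\frac{Em^{2d}}{K^d}\cdot m^{2d(L-1)}\lesssim\frac{SR}{K^{2d}}.$$
Thus $\varepsilon^{-d/s-d/2}\lesssim SR$. ∎

### A.6 Proof of Theorem 4.1 and Corollary 4.2

If $d=1$ or $\bar T=1$, then $\mathcal R_L=(\bar TS)^{-s/d}+R^{-2/d}$. If $d\ge2$ and $E\le m$, then $T\wedge m^{2d-2}=T$, and the two summands in (1) are equal at $T_*=(R^2S^{-s})^{1/(s+2)}$. The cases $T_*>\bar T$, $1\le T_*\le\bar T$ and $T_*<1$ give
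$$\mathcal R_L\asymp(\bar TS)^{-s/d}+(SR)^{-\frac{2s}{d(s+2)}}+R^{-2/d}.\tag{12}$$
Take $A=1$, $L=2$ and $\bar T=E$. The upper bound and Lemmas A.4–A.6 prove Theorem 4.1.

For the corollary, take $T=E$ in (1). It suffices that $(E^2m^2\log m)^s\lesssim E^2m^{8d}$. This holds because $E^{2s-2}\le m^{\sigma(s-1)}$ and $2s+\sigma(s-1)<8d$. ∎

## B Proofs in Section 5

### B.1 Proof of Theorem 5.1

Lemma A.4 gives the lower bound in part 1. For $L\le L_1$, the upper bound was proved in Appendix A, and part 3 follows from Lemmas A.4–A.6 and the formulas of Section A.6.

Let $L>L_1$. Since $\bar TS\le m^{4A+3}$, the second summand of (1) is at most $m^{-4L}\le(\bar TS)^{-s/d}$. It remains to attain error $O((\bar TS)^{-s/d})$. We take $T=\bar T$ and enlarge the tables.

**Parameters.** Let $J$ be the power of two in $(L/8,L/4]$, and let $K_0$ be the largest power of two with $K_0^d\le q^2J^2$. Keep the definitions of $T_0$, $K$ and $\eta$. Use $k=2L_0$ hidden layers in Lemma A.2, all with $q_j=q$, so that they need no gate. They also compute the signals $\tau(K_0u_i/2)$ as before.

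Now $N\ge m^{L_0}$ and $K\le m^{3A+2}$. Hence (2) holds, $\eta\asymp(\bar TS)^{-s/d}$, and $N^{-2}\lesssim\eta$. The first expert stores its index $e$ in a register, so later gates can select by $e$ and their experts may depend on $g_e$.

**Retrieval.** Split a cell's address into a row, a column, a *volume* and a *slot*, taking at most $q,q,J,J$ values. The row is defined as before. Pack the table entries that differ only in their slot into one integer below $M^J$.

Use two MoE layers for each volume. The first is routed by $e$ and writes the current row of this volume for every page. The second is routed by the page and applies (3), with $M^J$ in place of $M$ and with the volume bits included in the Hamming distance. It adds the result to an accumulator $Z$. After at most $2J$ layers, $Z$ is the required packed integer.

Next, for $j=J-1,\dots,0$, use one MoE layer with a single expert. Its first hidden layer computes $w=\lfloor Z/M^j\rfloor$ and replaces $Z$ by $Z-M^jw$. On integers $Z<M^{j+1}$ this takes $O(M)=O(q)$ neurons. Its second hidden layer adds $\sigma(w-M\operatorname{Ham}(\mathrm{slot},j))$ to an output register, which ends up holding the required entry.

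Entries packed together share a row, so the vanishing claim of Lemma A.3 is preserved. The rest of Sections A.1, A.3 and A.4 applies unchanged. The depth is at most $L_0+3J+1\le L$, and we pad with identity layers. ∎

### B.2 Proof of Theorem 5.2

The lower bounds are Lemmas A.4 and A.5. For the upper bound we may assume $E\ge E_0$. Use the first gate and the coordinates of Section A.1, and divide $[0,1]^d$ into $Q^d$ cubes. Identify polynomials of degree at most $r$ with their coefficient vectors.

The first expert outputs $u$ and, for each cube, the vectors $P$ and $u_iP$ for $i\le d$. Here $P$ is the Taylor polynomial of $g_e$ at that cube's corner. This output is affine in $u$.

After layer $j\ge2$, the state is
$$z,\qquad P(c+\cdot),\qquad z_iP(c+\cdot)\quad(i\le d),$$
where $u=c+z$ and $z\in[0,Q^{1-j}]^d$. Start from $c=0$ and $z=u$. Each gate selects one of $Q^d$ subcubes containing $z$, with corner $c'$. In layer 2 this also determines which $P$ to read. The expert subtracts $c'$ from $z$, subtracts $c_i'P(c+\cdot)$ from $z_iP(c+\cdot)$, and translates the polynomials by $c'$. This is an affine map of bounded rank, so it needs $O(1)$ neurons.

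The last expert outputs $P(c)+z\cdot\nabla P(c)$, which is linear in its updated state. The error is $O((h/Q)^s+h^2Q^{-2(L-1)})=O(E^{-2s/d}+E^{-2L/d})$. ∎

### B.3 Proof of Corollary 5.3

Let layers $2l-1$ and $2l$ approximate $f_l(x_l)$, by Theorem 5.1 for part 1 and by Theorem 5.2 for part 2. Use half of the width for this, enlarging $A$ if necessary. The other half carries the inputs and the finished outputs. This gives both upper bounds.

For the lower bound, let each $f_l$ be the quadratic $f_0$ on a flat piece of $\mathcal M_l$. If a depth-$L$ network has error $\varepsilon$ in each output, the sum of its outputs approximates $c_1\|u\|^2$ within $p\varepsilon$ on a cube of dimension $pd$. Lemma A.5 gives $\varepsilon\gtrsim E^{-2L/(pd)}$. The rate $E^{-4/d}$ therefore requires $L\ge2p$. ∎
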